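\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm,amsfonts}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks, linkcolor=red, citecolor=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{question}[theorem]{Question}
\newtheorem{conjecture}[theorem]{Conjecture}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\tail}{\mathcal{E}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\cum}{cum}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{\Large\bf Truncated $l_1$-Norm Minimization and the Low-Degree Threshold of Sparse Recovery from Noisy Gaussian Measurements}
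\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract.} Iterative support detection solves a sequence of truncated $l_1$ problems, and is observed to need fewer measurements than basis pursuit when the nonzero entries decay. We ask whether any efficient decoder can do better. We take $m$ Gaussian measurements of a $k$-sparse $x\in\R^n$, with Gaussian noise of variance $\sigma^2>0$, where $n^\theta\le m\le n^{1-\theta}$ and $k=o(m)$. First, let the entries of $x$ be in random order, and let $\|x\|_2^2\le n^\gamma\sigma^2$ for a small $\gamma>0$. We prove that no polynomial of degree $n^\gamma$ in the measurement matrix estimates the entries below an explicit level essentially better than the zero vector does. Second, a polynomial-time decoder that did so would find a planted sparse near-null vector a polynomial factor below the spectral threshold, which we conjecture to be impossible. Third, when $\|x\|_2/\sigma$ is bounded, a bounded number of truncated $l_1$ problems attain this error, up to a factor arbitrarily close to $1$ in $m$. The resulting threshold for stable recovery is $2s(x)\log(n/m)$, where $s(x)\le k$ is an explicit effective sparsity. For $k$ entries of modulus one and $\sigma^2\asymp k$, the low-degree lower bound and the algorithm meet at $m\sim2(k+\sigma^2)\log(n/k)$, for every sparsity exponent in $(0,1)$.

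\section{Introduction}\label{s1}

Compressed sensing seeks a sparse vector $x\in\R^n$ from a few linear measurements. We work with the model
\begin{align}\label{model}
b=Ax+\sigma z,
\end{align}
where $A\in\R^{m\times n}$ and $z\in\R^m$ have independent $N(0,1)$ entries, $\sigma>0$, and $x$ has $k$ nonzero entries. Throughout, $\theta\in(0,1/2)$ is fixed and
\begin{align}\label{regime}
n^\theta\le m\le n^{1-\theta},\qquad \Lambda:=\log(n/m).
\end{align}
Without noise, basis pursuit needs about $2k\Lambda$ measurements, whatever the sizes of the nonzero entries are \cite{DT2009}.

To lower this number, Wang and Yin \cite{WY2010} proposed iterative support detection (ISD). It alternates between detecting a set $I$ of large entries and solving the truncated problem
\begin{align}\label{truncated}
\min_h~\|h_T\|_1~~\text{subject to}~~\|b-Ah\|_2\le\eta,\qquad T=I^c,
\end{align}
or its penalized form. They observed a large gain for decaying signals, but gave no recovery guarantee for the iteration. Chen and Li \cite{CL2018} introduced the truncated sparse approximation property to study the stability of one such problem. Khajehnejad, Xu, Avestimehr and Hassibi \cite{KXAH2011} proved that one reweighting step strictly improves on basis pursuit for some amplitude distributions. The aim of all these methods is stable recovery from as few measurements as efficient computation allows. This leads to the following question.

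\begin{question}\label{q1}
Given the sizes of the entries of $x$, what is the smallest error that an efficient decoder can reach in (\ref{model})? Does truncated $l_1$ minimization already reach it?
\end{question}

No unconditional lower bound for all polynomial-time decoders is within reach. We therefore use the two usual substitutes, low-degree polynomials and reductions. Put
\begin{align}\label{taildef}
\tail(t)=\sum_{i:\,|x_i|\le t}x_i^2,\qquad
t_\delta=\max\big\{t>0:~mt^2\le(2+\delta)\Lambda\,(\sigma^2+\tail(t))\big\}\quad(|\delta|<1).
\end{align}
The maximum exists because $\tail$ is bounded and nondecreasing. For fixed $\eps\in(0,1)$, $k=o(m)$, and a constant $\gamma=\gamma(\theta,\eps)>0$, we prove the following.
\begin{itemize}
\item[(1)] If the entries of $x$ are in random order and $\|x\|_2^2\le n^\gamma\sigma^2$, then every decoder of degree at most $n^\gamma$ has mean squared error at least $\tail(t_{-\eps})-o(\sigma^2)$ (Theorem \ref{lower}). This is the main result.
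\item[(2)] Under the same hypotheses, any decoder which beats this bound by a fixed fraction of $\sigma^2+\tail(t_{-\eps})$ solves a planted null vector problem (Theorem \ref{reduction}). The conjectured hardness of that problem involves neither a sharp constant nor the sizes of the entries of $x$.
\item[(3)] If $\|x\|_2/\sigma$ is bounded, then ISD with a suitable threshold rule has squared error at most $\tail(t_{\eps})+o(\sigma^2)$ with high probability (Theorem \ref{upper}).
\end{itemize}

The closest earlier lower bound is due to Bandeira, El Alaoui, Hopkins, Schramm, Wein and Zadik \cite{BEHSWZ2022}. For binary signals with $k=n^{\alpha}$, $\sigma^2=o(k)$ and $m\sim Rk\log(n/k)$, they showed that thresholding gives approximate recovery when $R>2$. They proved a low-degree lower bound for \emph{detecting} the signal below a constant $R_{\rm LD}(\alpha)$. This constant tends to $2$ as $\alpha\to0$, but it is less than $2$ for every $\alpha>0$, and it is zero for $\alpha\ge1/2$. See also \cite{AV2023}. Gamarnik and Zadik \cite{GZ2022} established an overlap gap when $R$ is a sufficiently small constant. Theorem \ref{lower} treats recovery itself and reaches $R=2$ for every $\alpha\in(0,1)$, provided $\sigma^2\ge n^{-\gamma}k$. As far as we know, this is new even for binary signals.

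The constant agrees with the threshold of approximate message passing \cite{RXZ2019,T2024,T2026}, which is known to be optimal among first-order methods with boundedly many iterations in the proportional regime \cite{CMW2020}. Thus (3) is the expected half of the answer, and we include it to show that (1) is sharp. The information-theoretic threshold is lower. For sufficiently sparse binary signals and large $k/\sigma^2$ it is $2k\log(n/k)/\log(1+k/\sigma^2)$ \cite{RXZ2020}.

Our proof uses the cumulant bound of Schramm and Wein \cite{SW2022}. It also uses the known link between regression and negatively spiked covariance \cite{BB2020,BDT2024,KKMR2024}. The new step is Lemma \ref{hiding}. For almost all of the small part of $x$, each column is hidden among polynomially many columns off the support that have nearly the same correlation with the residual. This step alone produces the constant $2$. What remains is a homogeneous problem with polynomial slack, for which a crude cumulant estimate is enough.

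Section \ref{s2} contains the lower bound and the reduction. Section \ref{s3} analyzes truncated $l_1$ minimization and derives the thresholds. Section \ref{s4} discusses what remains open. We write $[n]=\{1,\dots,n\}$, $A^*$ for the transpose of $A$, and $A_I$ for its columns indexed by $I$.

\section{Planted Null Vectors and Lower Bounds for Stable Recovery}\label{s2}

In this section $a\in\R^n$ is a fixed vector with $k\le m$ nonzero entries. The signal $x$ is a uniformly random rearrangement of $a$, independent of $(A,z)$. Thus $\tail(t)$ is not random, and the decoder may depend on $a$ and $\sigma$.

\subsection{Low-Degree Decoders}\label{s2.1}

\begin{definition}
A decoder $\hat x=\hat x(A,b)$ has degree at most $D$ if each coordinate of $\hat x$ is a polynomial of degree at most $D$ in the entries of $A$, whose coefficients are arbitrary measurable functions of $b$.
\end{definition}

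\begin{theorem}\label{lower}
Fix $\eps\in(0,1)$, put $\gamma=\theta\eps^2/3000$, and let $n\ge n_0(\theta,\eps)$. Assume (\ref{regime}) and $k\le m$. Let $t>0$ satisfy
\begin{align}\label{hyp}
mt^2\le(2-\eps)\Lambda\,(\sigma^2+\tail(t))\qquad\text{and}\qquad\tail(t)\le n^\gamma\sigma^2.
\end{align}
Then, for the randomly rearranged signal $x$, every decoder of degree at most $n^\gamma$ satisfies
\begin{align*}
\E\|\hat x-x\|_2^2\ge\tail(t)-n^{-\gamma}\sigma^2.
\end{align*}
\end{theorem}

Note that $\tail(t)$ is the error of a decoder which is told all entries above $t$ and sets the others to zero. The proof compares (\ref{model}) with the following problem.

\begin{definition}\label{PNV}
Let $K,L,M$ be positive integers and $0<\zeta<1$. For $c\in[L]^K$ put
$$
\xi(c)=\sum_{j=1}^Ke_{(j,c_j)}\in\{0,1\}^{[K]\times[L]},\qquad v(c)=\sqrt{\frac{1-\zeta}{K}}\;\xi(c).
$$
In the planted null vector problem with parameters $(K,L,M,\zeta)$, the vector $c$ is uniform and $v=v(c)$. One observes a matrix $G$ whose $M$ rows are, given $c$, independent $N(0,\Id-vv^*)$ vectors. The task is to estimate $v$.
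\end{definition}

Here $\E\|Gv\|_2^2=\zeta M\|v\|_2^2$. So for small $\zeta$, the vector $v$ is a $K$-sparse witness against the lower restricted isometry inequality for $G/\sqrt M$.

We need two auxiliary lemmas. The first says that low-degree polynomials cannot find $v$.

\begin{lemma}\label{nullLD}
Suppose that $L\le K$ and $(D+1)^6M\le\zeta^2KL/2$. Let $\Pi$ be the orthogonal projection in $L^2$ onto the polynomials of degree at most $D$ in $G$, applied to each coordinate. Then $\E\|\Pi v\|_2^2\le2/L$.
\end{lemma}

\begin{proof}
There are $KL$ coordinates, so it suffices to prove $\E(\Pi\xi_{i_0})^2\le2/L^2$ for each coordinate $i_0$.

\textbf{Step 1}. The cumulant bound.

We repeat the argument behind \cite[Theorem 2.2]{SW2022}. Since $\Id-vv^*\succeq\zeta\,\Id$, we can write $Y:=G/\sqrt\zeta=X+Z$, where $Z$ is a standard Gaussian matrix independent of $(c,X)$. For a matrix $U$ near $0$, define
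\begin{align}\label{F}
F(U):=\frac{\E\,\xi_{i_0}e^{\langle U,Y\rangle}}{\E\,e^{\langle U,Y\rangle}}
=\frac{\E\,\xi_{i_0}\exp(-\|Uv\|_2^2/(2\zeta))}{\E\exp(-\|Uv\|_2^2/(2\zeta))}
=\sum_\alpha F_\alpha U^\alpha .
\end{align}
Let $f$ be a polynomial of degree at most $D$. We compare Taylor coefficients in $\E\,\xi_{i_0}e^{\langle U,Y\rangle}=F(U)\,\E\,e^{\langle U,Y\rangle}$, and then integrate by parts in $Z$. This gives
$$
\E\,\xi_{i_0}f(Y)=\sum_{|\alpha|\le D}F_\alpha\,\E\,\partial^\alpha f(Y)=\E\Big[f(Y)\sum_{|\alpha|\le D}F_\alpha\mathrm{He}_\alpha(Z)\Big].
$$
The Hermite polynomials $\mathrm{He}_\alpha(Z)$ are orthogonal, with second moments $\alpha!$. By Cauchy--Schwarz,
\begin{align}\label{SW}
\E(\Pi\xi_{i_0})^2\le\sum_{|\alpha|\le D}\alpha!\,F_\alpha^2 .
\end{align}

\textbf{Step 2}. Expand $F$.

The function $F$ is even, and $F(0)=1/L$. By (\ref{F}) and the multilinearity of joint cumulants, its homogeneous part of degree $2r$ is
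$$
\frac1{r!}\Big(-\frac{1-\zeta}{2\zeta K}\Big)^r\sum_{s\in[M]^r}\ \sum_{\mathbf i=(i_1,\dots,i_{2r})}C_{\mathbf i}\prod_{h=1}^rU_{s_h,i_{2h-1}}U_{s_h,i_{2h}},
$$
where $C_{\mathbf i}=\cum(\xi_{i_0},\xi_{i_1}\xi_{i_2},\dots,\xi_{i_{2r-1}}\xi_{i_{2r}})$. A monomial $U^\alpha$ arises from at most $(2r)!/\alpha!$ pairs $(s,\mathbf i)$. Cauchy--Schwarz and $(2r)!\le4^r(r!)^2$ therefore give
\begin{align}\label{level}
\sum_{|\alpha|=2r}\alpha!\,F_\alpha^2\le\Big(\frac{M}{\zeta^2K^2}\Big)^r\sum_{\mathbf i}C_{\mathbf i}^2 .
\end{align}

\textbf{Step 3}. Estimate the cumulants.

Call $j$ the block of the coordinate $(j,p)$. Suppose that $i_0,\dots,i_{2r}$ contain $V$ distinct coordinates, lying in $J\le V$ distinct blocks. Join the blocks of $i_{2h-1}$ and $i_{2h}$ by an edge, for $h=1,\dots,r$. Different blocks are independent, so $C_{\mathbf i}=0$ unless this graph on $J$ vertices is connected. Hence we may assume $J\le r+1$.

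The moment formula writes $C_{\mathbf i}$ as a sum over the partitions $\mathcal P$ of its $r+1$ arguments. Each term is $\pm(|\mathcal P|-1)!$ times a product of moments. A moment involving $V'$ distinct coordinates is $0$ or $L^{-V'}$, so each product is at most $L^{-V}$. The sum $\sum_{\mathcal P}(|\mathcal P|-1)!$ counts the ordered partitions whose first part contains the first argument, and is at most $(r+1)^r$. Thus $|C_{\mathbf i}|\le(r+1)^rL^{-V}$.

There are at most $(2r+1)^{2r}$ patterns of equalities among the coordinates, and at most as many among their blocks. Each pair of patterns is realized by at most $K^{J-1}L^{V-1}$ sequences $\mathbf i$. Moreover,
$$
K^{J-1}L^{V-1}L^{-2V}\le L^{-2}(K/L)^{J-1}\le L^{-2}(K/L)^r .
$$
So $\sum_{\mathbf i}C_{\mathbf i}^2\le(2r+1)^{6r}L^{-2}(K/L)^r$. By (\ref{SW}) and (\ref{level}),
\[
\E(\Pi\xi_{i_0})^2\le\frac1{L^2}\sum_{r\ge0}\Big(\frac{(D+1)^6M}{\zeta^2KL}\Big)^r\le\frac2{L^2}.\qedhere
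\]
\end{proof}

The second lemma finds a copy of the planted problem inside (\ref{model}). Under the hypotheses of Theorem \ref{lower}, put
\begin{align}\label{param}
\tau^2=\sigma^2+\tail(t),\qquad\omega=n^\gamma,\qquad L=\lceil\omega^{24}\rceil,\qquad K=\lceil m/\sqrt L\,\rceil .
\end{align}
For large $n$, it follows from (\ref{regime}) and (\ref{hyp}) that
\begin{align}\label{paramineq}
\tau\le\omega\sigma,\qquad L\le K,\qquad m\le K\sqrt L,\qquad Kt^2\le\frac{4\Lambda\tau^2}{\sqrt L}\le\frac{\sigma^2}4 .
\end{align}

\begin{lemma}\label{hiding}
Assume the hypotheses of Theorem \ref{lower}, and let $0<\zeta\le\sigma^2/(2\tau^2)$. Jointly with $(x,A,b)$, one can sample random variables $W$ and $c\in[L]^K$ with the following properties. There is a set of good values of $W$, of probability at least $1-5\omega^{-4}$, such that for good $W$:
\begin{itemize}
\item[(1)] Every value of $c$ has conditional probability at least $(1-4\omega/L)L^{-K}$.
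\item[(2)] $W$ determines $b$, the set $H=\{i:|x_i|>t\}$, the vector $x_H$, and a matrix $\Phi$ with $\|\Phi\|_{2\to2}\le1$ and $x_{H^c}=\tau\Phi v(c)$.
\item[(3)] Given $(W,c)$, the matrix $A$ has the law of $\mathcal A_W(G,G')$. Here $\mathcal A_W$ is an affine map determined by $W$, the matrix $G$ has $m-1$ independent $N(0,\Id-v(c)v(c)^*)$ rows, and $G'$ is an independent standard Gaussian matrix.
\end{itemize}
Sampling $W$, testing whether it is good, and computing $\Phi$ and $\mathcal A_W$ take polynomially many operations.
\end{lemma}

Here and below, an operation is an arithmetic operation, a comparison, a square root, or a draw from a Gaussian or uniform distribution.

\begin{proof}
Call the indices $l$ with $0<|a_l|\le t$ \emph{labels}, and let $\pi(l)$ be the position of $a_l$ in $x$. We call a probability negligible if it is $O(n^{-p})$ for every fixed $p$. The proof has five steps.

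\textbf{Step 1}. Remove the large entries and rotate.

Include $H$, $x_H$ and $A_H$ in $W$, and condition on them. Write $\bar x\in\R^{H^c}$ for the rest of $x$. The vector $b'=b-A_Hx_H=A_{H^c}\bar x+\sigma z$ has law $N(0,\tau^2\Id)$, whatever $\pi$ is. Given $(\pi,b')$, the rows of $A_{H^c}$ are independent, and row $s$ has law $N(b'_s\bar x/\tau^2,\Sigma)$, where $\Sigma=\Id-\bar x\bar x^*/\tau^2$.

Let $R=\|b'\|_2$. Choose an orthogonal matrix $O$, depending only on $b'$, with first row $(b')^*/R$, and write
\begin{align}\label{rotate}
OA_{H^c}=\begin{pmatrix}y^*\\ B\end{pmatrix}.
\end{align}
Given $(\pi,b')$, we have $y\sim N(R\bar x/\tau^2,\Sigma)$, and $B$ is independent of $y$ with $m-1$ independent $N(0,\Sigma)$ rows. We have $\Sigma^{-1}=\Id+\bar x\bar x^*/\sigma^2$ and $\det\Sigma=\sigma^2/\tau^2$. Hence the conditional density of $y$ is
\begin{align}\label{density}
\exp\Big(-\frac{\|y\|_2^2}2-\frac{(R-\langle y,\bar x\rangle)^2}{2\sigma^2}\Big)
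\end{align}
times a factor that depends on neither $\pi$ nor $y$. Include $b'$ and $y$ in $W$.

\textbf{Step 2}. Little energy is exposed.

Put $y_0=\sqrt{(2-\eps/2)\Lambda}$. Call a label \emph{hidden} if $y_{\pi(l)}\in[-y_0,y_0)$, and \emph{exposed} otherwise. Let $x^0$ be the part of $\bar x$ carried by the exposed labels.

Outside an event of negligible probability, $R\le(1+1/\Lambda)\tau\sqrt m$. For such $b'$, the variable $y_{\pi(l)}$ is Gaussian with variance at most $1$. By (\ref{hyp}), its mean has modulus at most
$$
(1+1/\Lambda)\sqrt{(2-\eps)\Lambda}\le y_0-\eps\sqrt\Lambda/6 .
$$
So $l$ is exposed with probability at most $2e^{-\eps^2\Lambda/72}\le n^{-\theta\eps^2/100}=\omega^{-30}$. By Markov's inequality,
\begin{align}\label{exposed}
L\|x^0\|_2^2\le\sigma^2/4
\end{align}
fails with probability at most $4L\omega^{-28}$ plus a negligible term.

\textbf{Step 3}. Choose decoys.

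Cut $[-y_0,y_0)$ into $\lceil2y_0mL\rceil$ bins of equal length $\eta$, so that $1/(2mL)\le\eta\le1/(mL)$. The $n-k\ge n/2$ variables $y_i$ with $x_i=0$ are independent $N(0,1)$. The expected number of them in any one bin is at least
$$
\frac n2\cdot\frac{e^{-y_0^2/2}}{\sqrt{2\pi}}\cdot\frac1{2mL}\ge\frac{(n/m)^{\eps/4}}{11L}\ge2L^2 .
$$
By Chernoff's bound, every bin contains at least $L^2$ of them, except with negligible probability.

The density of $N(\mu,\Sigma)$ is at most $\tau/\sigma\le\omega$ times that of $N(\mu,\Id)$. So a given bin contains $L$ or more of the values $y_{\pi(l)}$ with probability at most $\omega(k\eta)^L\le\omega L^{-L}$, which is negligible. Thus, except with negligible probability, every hidden label can be given $L-1$ zero positions of its own from its bin. If this is impossible, $W$ records a failure and is not good.

Fix a partition of the labels into $K$ groups, depending only on $a$ and $t$, such that each group has energy $\sum a_l^2\le\tail(t)/K+t^2$. One is obtained by adding each label in turn to the currently lightest group. Let $j(l)$ be the group of $l$. Draw $c\in[L]^K$ uniformly, independently of everything so far.

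Now fill a table $P(l,p)$, indexed by the hidden labels $l$ and by $p\in[L]$. Set $P(l,c_{j(l)})=\pi(l)$. Fill the other cells uniformly at random with distinct zero positions, subject to $y_{P(l,p)}$ lying in the bin of $y_{\pi(l)}$. Complete $W$ by including the table, the exposed labels and their positions.

Let $w_{j,p}=\sum a_le_{P(l,p)}$, where the sum is over the hidden labels of group $j$. These vectors and $x^0$ are determined by $W$ and have pairwise disjoint supports. Moreover,
$$
\bar x=\bar x(c):=x^0+\sum_{j=1}^Kw_{j,c_j}.
$$

\textbf{Step 4}. The conditional law of $c$.

Fix $W$. Every $c\in[L]^K$ is compatible with $W$ and determines $\pi$. Changing $c$ moves labels only within their bins. So it changes neither the set of exposed labels, nor the number of labels in a bin, nor the number of zero positions in a bin. The number of admissible tables is therefore the same for all $c$. Since $\pi$ and $c$ were drawn uniformly, (\ref{density}) gives
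\begin{align}\label{posterior}
\Prob(c\mid W)\ \propto\ \exp\Big(-\frac{(R-\langle y,\bar x(c)\rangle)^2}{2\sigma^2}\Big).
\end{align}
For any $c$ and $c'$,
$$
|\langle y,\bar x(c)-\bar x(c')\rangle|\le\eta\|\bar x\|_1\le\eta\sqrt k\,\tau\le\Delta:=\frac{\omega\sigma}{L\sqrt m}.
$$

Call $W$ good if the table exists, (\ref{exposed}) holds, and $|R-\langle y,\bar x(1,\dots,1)\rangle|\le3\sigma\sqrt m$. For the true $c$ we have $R-\langle y,\bar x\rangle=\sigma\langle b'/R,z\rangle$. So the last condition holds whenever $\|z\|_2\le2\sqrt m$. By Steps 2 and 3, $W$ is good with probability at least $1-5\omega^{-4}$.

For good $W$, any two exponents in (\ref{posterior}) differ by at most
$$
\Delta(3\sigma\sqrt m+\Delta)/\sigma^2\le4\omega/L .
$$
This proves (1).

\textbf{Step 5}. Construct $\Phi$ and $\mathcal A_W$.

Define
$$
\Phi e_{(j,p)}=\frac1\tau\sqrt{\frac K{1-\zeta}}\,\Big(w_{j,p}+\frac{x^0}K\Big).
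$$
Then $\tau\Phi v(c)=\bar x(c)$ for every $c$. The supports are disjoint, and $(\sum_ih_i)^2\le KL\|h\|_2^2$ for $h\in\R^{KL}$. Hence (\ref{paramineq}) and (\ref{exposed}) give
$$
\|\Phi\|_{2\to2}^2\le\frac{\tail(t)+Kt^2+L\|x^0\|_2^2}{(1-\zeta)\tau^2}\le\frac{\tail(t)+\sigma^2/2}{\tau^2-\sigma^2/2}=1 .
$$
Since also $b=b'+A_Hx_H$, this proves (2).

Neither $W$ nor $c$ was constructed using $B$. So given $(W,c)$, the rows of $B$ are still independent $N(0,\Sigma)$ vectors. Choose $\Psi$ with $\Psi\Psi^*=\Id-\Phi\Phi^*$, for example by Cholesky factorization. The rows of $G\Phi^*+G'\Psi^*$ have covariance
$$
\Phi(\Id-vv^*)\Phi^*+\Psi\Psi^*=\Sigma .
$$
Substituting this matrix for $B$ in (\ref{rotate}) defines $\mathcal A_W$ and proves (3). All the constructions above take polynomially many operations.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
Take $\zeta=\sigma^2/(2\tau^2)\ge\omega^{-2}/2$ and $D=\lfloor\omega\rfloor$. By (\ref{param}) and (\ref{paramineq}), for large $n$,
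$$
(D+1)^6(m-1)\le64\,\omega^6K\sqrt L\le\zeta^2KL/2 .
$$
So Lemma \ref{nullLD} applies with $M=m-1$.

Fix a good $W$ and a value of $G'$. Then $b$ is fixed, and $f(G):=\hat x(\mathcal A_W(G,G'),b)_{H^c}$ is a polynomial of degree at most $D$ in $G$. For uniform $c$,
$$
\E\|f(G)-\tau\Phi v\|_2^2\ge\E\|\tau\Phi v\|_2^2-\E\|\tau\Phi\Pi v\|_2^2\ge\tail(t)-2\tau^2/L .
$$
The loss is nonnegative. So by Lemma \ref{hiding}(1), passing to the true conditional law of $c$ costs at most a factor $1-4\omega/L$. Averaging over $G'$ and the good $W$, we get
$$
\E\|\hat x-x\|_2^2\ge(1-5\omega^{-4})(1-4\omega/L)\big(\tail(t)-2\tau^2/L\big)\ge\tail(t)-6\omega^{-4}\tau^2 .
$$
Finally, $6\omega^{-4}\tau^2\le6\omega^{-2}\sigma^2\le\sigma^2/\omega$.
\end{proof}

\begin{remark}
The proof allows the coefficients of the decoder to depend on all of $W$. In particular, when $t\ge\|x\|_\infty$ they may be arbitrary functions of $(b,A^*b)$. The bound then also covers every rule that thresholds the correlations $A^*b$.
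\end{remark}

\subsection{General Decoders}\label{s2.2}

The same lemma gives a reduction. We give it $a$, $\sigma$, $t$ and the numerical parameters of Lemma \ref{hiding} as advice.

\begin{theorem}\label{reduction}
Assume the hypotheses of Theorem \ref{lower}, use the notation (\ref{param}), and let $0<\zeta\le\sigma^2/(2\tau^2)$ and $\delta>0$. Suppose that an arbitrary decoder satisfies
\begin{align}\label{beat}
\|\hat x-x\|_2^2\le\tail(t)-\delta\tau^2
\end{align}
with probability $\rho$. Then there is an algorithm for the planted null vector problem with parameters $(K,L,m-1,\zeta)$ which calls the decoder at most once and performs polynomially many other operations. With probability at least $\rho-6n^{-4\gamma}$, it returns a unit vector $\hat v$ with $\langle\hat v,v\rangle\ge\sqrt\delta$.
\end{theorem}

\begin{proof}
Given $G$, sample $W$ and $G'$ independently of $G$, and give up if $W$ is not good. Otherwise run the decoder on $(\mathcal A_W(G,G'),b)$, put $f=\hat x_{H^c}$, and return $\hat v=\Phi^*f/\|\Phi^*f\|_2$.

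In this simulation, define $x$ by $x_H$ and $x_{H^c}=\tau\Phi v$. By Lemma \ref{hiding}, the simulation is within total variation distance $5\omega^{-4}+4\omega/L\le6\omega^{-4}$ of the true model. So (\ref{beat}) holds with probability at least $\rho-6\omega^{-4}$. On this event,
$$
2\tau\langle\Phi^*f,v\rangle=2\langle f,x_{H^c}\rangle\ge\|f\|_2^2+\delta\tau^2\ge2\sqrt\delta\,\tau\|f\|_2\ge2\sqrt\delta\,\tau\|\Phi^*f\|_2 .
$$
The first inequality also shows that $\Phi^*f\ne0$.
\end{proof}

The instances above have at most $K\sqrt L$ rows. Spectral methods need about $KL$ rows, and comparing column norms needs about $K^2$. We propose the following conjecture, whose low-degree form is Lemma \ref{nullLD}.

\begin{conjecture}\label{conj}
Fix $\alpha,\zeta,\delta\in(0,1)$, and let $K\to\infty$ with $K^\alpha\le L\le K$ and $M\le K\sqrt L$. Then every polynomial-time algorithm for the planted null vector problem, with advice of polynomial length, returns a unit vector with $\langle\hat v,v\rangle\ge\delta$ with probability tending to $0$.
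\end{conjecture}

\begin{corollary}\label{conditional}
Assume Conjecture \ref{conj}, (\ref{regime}), $k\le m$, and $\|a\|_2\le C\sigma$ for a fixed $C$. Fix $\eps,\delta\in(0,1)$. Then, for the randomly rearranged signal, every polynomial-time decoder satisfies $\|\hat x-x\|_2^2\ge\tail(t_{-\eps})-\delta\sigma^2$ with probability tending to $1$.
\end{corollary}

\begin{proof}
Apply Theorem \ref{reduction} with $t=t_{-\eps}$ and $\zeta=1/(2+2C^2)$, and with $\delta/(1+C^2)$ in place of $\delta$. Here $K^{24\gamma}\le L\le K$, and $n$ is bounded by a polynomial in $K$.
\end{proof}

\begin{remark}
Hardness assumptions for detecting a negative spike appear in \cite{BKW2020,DKWB2021,BDT2024,KKMR2024}. Conjecture \ref{conj} concerns the recovery of a nonnegative spike, and we do not derive it from those assumptions. Some noise is necessary in Corollary \ref{conditional}, because lattice reduction recovers an integer signal from one exact measurement \cite{GZ2018}.
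\end{remark}

\section{Truncated $l_1$-Norm Minimization and the Recovery Threshold}\label{s3}

In this section $x$ is a fixed signal, depending on $n$, with support $S$ and $k=|S|=o(m)$. ``With high probability'' means with probability tending to $1$. Note that $\Lambda\asymp\log n$ by (\ref{regime}).

\subsection{Truncated $l_1$-Norm Minimization Attains the Lower Bound}\label{s3.1}

Let $P_I$ be the projection onto the orthogonal complement of the columns of $A_I$. We use the penalized form of ISD \cite{WY2010}, with a threshold proportional to the residual as in \cite{DTDS2012}. Given $\kappa>1$ and an integer $N$, start from $I_0=\emptyset$. For $s=0,\dots,N-1$, set
\begin{align}\label{ISD}
\begin{split}
\lambda_s&=\kappa\sqrt{2\Lambda}\,\|P_{I_s}b\|_2,\\
x^{(s)}&\in\arg\min_h\ \tfrac12\|b-Ah\|_2^2+\lambda_s\|h_{I_s^c}\|_1,\\
I_{s+1}&=I_s\cup\{i:|x_i^{(s)}|>(\kappa-1)\lambda_s/m\}.
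\end{split}
\end{align}
The output $\hat x^{ISD}$ is the least squares solution supported on $I_N$. Each $x^{(s)}$ solves (\ref{truncated}) with $T=I_s^c$ and $\eta=\|b-Ax^{(s)}\|_2$. The method does not use $k$, $\sigma$ or the sizes of the entries.

\begin{theorem}\label{upper}
Fix $\eps\in(0,1)$ and $C>0$. Assume (\ref{regime}), $k=o(m)$ and $\|x\|_2\le C\sigma$. Choose $\kappa$ and $N$ with
$$
2\kappa^6=2+\eps/2,\qquad\Big(\frac{2+\eps/2}{2+\eps}\Big)^N(1+C^2)<1 .
$$
Then, with high probability,
$$
\|\hat x^{ISD}-x\|_2^2\le\tail(t_\eps)+o(\sigma^2).
$$
\end{theorem}

The proof needs two lemmas. The first is a sparse approximation inequality of the kind used in \cite{CL2018}, for the single set $S$.

\begin{lemma}\label{SAP}
With high probability, all $h\in\R^n$ satisfy
$$
\|h\|_2\le\frac2{\sqrt m}\|Ah\|_2+8\sqrt{\frac{\log n}m}\,\|h_{S^c}\|_1 .
$$
\end{lemma}

\begin{proof}
It suffices to treat the set $\Omega$ of unit vectors with $\|h_{S^c}\|_1\le\frac18\sqrt{m/\log n}$. Its Gaussian width satisfies
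$$
w(\Omega)\le\sqrt k+\tfrac18\sqrt{m/\log n}\,\sqrt{2\log(2n)}\le\sqrt m/4 .
$$
Gordon's theorem \cite{G1988} states that $\min_{h\in\Omega}\|Ah\|_2\ge\sqrt{m-1}-w(\Omega)-u$ with probability at least $1-e^{-u^2/2}$. Take $u=\sqrt m/8$.
\end{proof}

\begin{lemma}\label{correlation}
Let $\mathcal F$ be a deterministic family of $e^{o(m)}$ pairs $(I,x')$, with $\max|I|=o(m)$ and $\supp x'\subset S\setminus I$. For each pair, put $T=I^c$, $w=Ax'+\sigma z$, $r=P_Iw$ and $\tau'^2=\sigma^2+\|x'\|_2^2$. With high probability, uniformly over $\mathcal F$:
\begin{itemize}
\item[(1)] $\|r\|_2=(1+o(1))\sqrt m\,\tau'$ and $\|w-r\|_2=o(\sqrt m\,\tau')$.
\item[(2)] $A_T^*r=mx'+\|r\|_2\,g'+e$, where $\supp g'\subset T\setminus S$, $\|g'\|_\infty\le\sqrt{2\Lambda}$ and $\|e\|_2=o(m\tau')$.
\end{itemize}
\end{lemma}

\begin{proof}
Choose $u=o(\sqrt m)$ with $u^2/\log(2|\mathcal F|)\to\infty$. By Gaussian concentration, each estimate below fails with probability $O(e^{-u^2/2})$ for one pair. So a union bound applies.

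The vector $w\sim N(0,\tau'^2\Id)$ is independent of $A_I$. Hence $\|r\|_2/\tau'$ and $\|w-r\|_2/\tau'$ are within $u+1$ of $\sqrt{m-|I|}$ and $\sqrt{|I|}$, respectively. This proves (1).

Condition on $(A_I,w)$. Since $\langle w,r\rangle=\|r\|_2^2$, the Gaussian conditioning used in Step 1 of Lemma \ref{hiding} gives
$$
A_T^*r=\frac{\|r\|_2^2}{\tau'^2}\,x'+\|r\|_2\Big(\Id-\frac{x'x'^*}{\tau'^2}\Big)^{1/2}g,
$$
with $g$ standard Gaussian in $\R^T$. The square root acts as the identity on $T\setminus S$ and as a contraction on $T\cap S$. Also $\|g_{T\cap S}\|_2\le\sqrt k+u=o(\sqrt m)$.

Let $g'$ be $g_{T\setminus S}$ with its entries clipped to $[-\sqrt{2\Lambda},\sqrt{2\Lambda}]$. Then
$$
\E\|g_{T\setminus S}-g'\|_2^2\le2ne^{-\Lambda}(2\Lambda)^{-3/2}=o(m).
$$
This norm is a $1$-Lipschitz function of $g$, so it is at most $o(\sqrt m)+u$. Together with (1), this proves (2).
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
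We show by induction on $s\le N$ that $|I_s\setminus S|\le\nu_s$ with high probability, for a deterministic $\nu_s=o(m/\log n)$. This is clear for $s=0$. Assume it for some $s<N$. There are $e^{o(m)}$ sets $I$ with $|I\setminus S|\le\nu_s$, and all have size $o(m)$. Steps 1 and 2 hold for all of them at once, and therefore for $I=I_s$.

\textbf{Step 1}. An approximate minimizer.

Put $T=I^c$, $\tau_I^2=\sigma^2+\|x_T\|_2^2$ and $\mu=\kappa\tau_I\sqrt{2\Lambda/m}$. Note that $\tau_I\asymp\sigma$. Let $x'$ be $x_T$ with its entries clipped to $[-\mu,\mu]$, and let $h^\circ=x_T-x'$.

Lemma \ref{correlation} for the pairs $(I,x_T)$ gives $\lambda:=\kappa\sqrt{2\Lambda}\|P_Ib\|_2=(1+o(1))m\mu$. For the pairs $(I,x')$ we have $r=P_I(b-Ah^\circ)$ and $\tau'\le\tau_I$. So the same lemma gives
$$
A_T^*r=\lambda p+e',\qquad p=\frac{x'}\mu+\frac{\|r\|_2}\lambda\,g',\qquad\|e'\|_2=o(m\sigma).
$$
Here $\|p\|_\infty\le1$, and $p_i$ is the sign of $h_i^\circ$ whenever $h_i^\circ\ne0$. On $T\setminus S$ we have $|p_i|\le(1+o(1))/\kappa\le\kappa^{-1/2}$.

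\textbf{Step 2}. Estimate $d=x_T^{(s)}-h^\circ$.

The vector $x_T^{(s)}$ minimizes $\frac12\|P_I(b-Ah)\|_2^2+\lambda\|h\|_1$ over all $h$ supported on $T$. By the properties of $p$,
$$
\|h^\circ+d\|_1-\|h^\circ\|_1\ge\langle p,d\rangle+(1-\kappa^{-1/2})\|d_{S^c}\|_1 .
$$
Comparing the objective values at $h^\circ+d$ and $h^\circ$, we get
\begin{align}\label{basic}
\tfrac12\|P_IAd\|_2^2+\lambda(1-\kappa^{-1/2})\|d_{S^c}\|_1\le\|e'\|_2\|d\|_2 .
\end{align}
Choose $\bar d$ equal to $d$ on $T$, with $A\bar d=P_IAd$. By (\ref{basic}),
$$
\|\bar d_{S^c}\|_1\le\|d_{S^c}\|_1+\sqrt{\nu_s}\,\|\bar d\|_2=o\big(\sqrt{m/\log n}\big)\|\bar d\|_2 .
$$
Lemma \ref{SAP} now gives $\|d\|_2\le\|\bar d\|_2\le3\|P_IAd\|_2/\sqrt m$. Using (\ref{basic}) again, we obtain $\|d\|_2\le18\|e'\|_2/m=o(\sigma)$.

\textbf{Step 3}. False and missed detections.

Each new index outside $S$ has $|d_i|>(\kappa-1)\lambda/m$. So there are $o(\sigma^2/\mu^2)=o(m/\log n)$ such indices, which completes the induction.

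If $i\notin I_{s+1}$ and $|x_i|>\kappa^2\mu$, then
$$
|d_i|\ge|x_i|-(\kappa+o(1))\mu\ge(1-1/\kappa-o(1))|x_i| .
$$
So these entries have total energy $o(\sigma^2)$. Write $\tau_s=\tau_{I_s}$ and $u_s=\kappa^3\tau_s\sqrt{2\Lambda/m}$. We have shown that
\begin{align}\label{recursion}
\tau_{s+1}^2\le\sigma^2+\tail(u_s)+o(\sigma^2).
\end{align}

\textbf{Step 4}. Conclusion.

If $u_s>t_\eps$, then (\ref{taildef}) gives
$$
\sigma^2+\tail(u_s)<\frac{mu_s^2}{(2+\eps)\Lambda}=\frac{2+\eps/2}{2+\eps}\,\tau_s^2 .
$$
If this held for all $s<N$, then (\ref{recursion}) and the choice of $N$ would give $\tau_N<\sigma$, which is impossible. So $u_s\le t_\eps$ for some $s<N$. The sets $I_s$ increase, and hence $\|x_{I_N^c}\|_2^2\le\tail(t_\eps)+o(\sigma^2)$.

Finally, $h=\hat x^{ISD}-x_{I_N}$ is supported on $I_N$ and satisfies $Ah=(\Id-P_{I_N})(Ax_{I_N^c}+\sigma z)$. By Lemma \ref{correlation}(1), $\|Ah\|_2=o(\sqrt m\,\sigma)$. Since $\|h_{S^c}\|_1\le\sqrt{\nu_N}\|h\|_2$, Lemma \ref{SAP} gives $\|h\|_2=o(\sigma)$. The theorem follows from $\|\hat x^{ISD}-x\|_2^2=\|h\|_2^2+\|x_{I_N^c}\|_2^2$.
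\end{proof}

\subsection{The Number of Measurements for Stable Recovery}\label{s3.2}

For $x\ne0$, define the effective sparsity
$$
s(x)=\max_{t>0}\frac{\tail(t)}{t^2}\in[1,k],
$$
and let $t^*$ be a maximizer. It is the modulus of an entry of $x$, so $\tail(t^*)>0$.

\begin{corollary}\label{threshold}
Assume (\ref{regime}) and $k=o(m)$. Fix $\eps\in(0,1)$, and let $n$ be large.
\begin{itemize}
\item[(1)] If $m\ge(2+2\eps)s(x)\Lambda$ and $\|x\|_2\le C\sigma$ for a fixed $C$, then with high probability
$$
\|\hat x^{ISD}-x\|_2^2\le3\sigma^2/\eps .
$$
The constant $3/\eps$ does not depend on $C$.
\item[(2)] If $m\le(2-\eps)s(x)\Lambda$ and $\sigma^2\ge n^{-\gamma}\|x\|_2^2$, then on a random rearrangement of $x$, every decoder of degree at most $n^\gamma$ satisfies
$$
\E\|\hat x-x\|_2^2\ge\tail(t^*)-n^{-\gamma}\sigma^2 .
$$
The main term does not decrease with the noise.
\end{itemize}
\end{corollary}

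\begin{proof}
In (1), the inequality $\tail(t_\eps)\le s(x)t_\eps^2$ and (\ref{taildef}) give $(2+2\eps)\tail(t_\eps)\le(2+\eps)(\sigma^2+\tail(t_\eps))$. Hence $\tail(t_\eps)\le(2+\eps)\sigma^2/\eps$, and Theorem \ref{upper} applies. In (2), the level $t=t^*$ satisfies (\ref{hyp}).
\end{proof}

\begin{corollary}\label{flat}
Assume (\ref{regime}) and $k=o(m)$. Let all $k$ nonzero entries have modulus one, let $\sigma^2\asymp k$, and fix $\eps\in(0,1)$.
\begin{itemize}
\item[(1)] If $m\ge(2+2\eps)(k+\sigma^2)\Lambda$, then $\|\hat x^{ISD}-x\|_2^2=o(k)$ with high probability.
\item[(2)] If $m\le(2-\eps)(k+\sigma^2)\Lambda$, then on a random rearrangement of $x$, every decoder of degree at most $n^\gamma$ has mean squared error at least $(1-o(1))k$.
\end{itemize}
\end{corollary}

\begin{proof}
In (1) we have $t_\eps<1$, so $\tail(t_\eps)=0$. In (2) take $t=1$ in Theorem \ref{lower}.
\end{proof}

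\begin{remark}
For entries of equal modulus, $s(x)=k$. In the sense of Corollary \ref{threshold}, low-degree decoders then gain nothing over the count $2k\Lambda$ of basis pursuit. If the nonzero entries are independent copies of $g\sim N(0,1)$ and $k\to\infty$, then
$$
\frac{s(x)}k\to\max_{t>0}\frac{\E\big[g^2\mathbf 1_{|g|\le t}\big]}{t^2}\approx0.214
$$
in probability. So ISD saves a factor of about $4.67$, and no low-degree decoder saves more.
\end{remark}

\section{Conclusions and Discussion}\label{s4}

For Gaussian measurements in the range (\ref{regime}), with $k=o(m)$ and bounded signal-to-noise ratio, Question \ref{q1} has the following answer. Truncated $l_1$ minimization recovers the entries above the level $t_\eps$, up to a squared error $o(\sigma^2)$ (Theorem \ref{upper}). When the entries are in random order, decoders of degree $n^\gamma$ recover essentially nothing below the level $t_{-\eps}$, even if they know all the values (Theorem \ref{lower}). For general polynomial-time decoders the same conclusion is conditional on Conjecture \ref{conj}, although the reduction itself is unconditional (Theorem \ref{reduction}).

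Several restrictions remain. We have not optimized $\gamma$, and our argument reaches only a small power of $n$ in the degree. The lower bound does not cover exact measurements, and the upper bound is proved only for bounded $\|x\|_2/\sigma$. It would also be valuable to derive Conjecture \ref{conj} from an established hardness assumption.

\end{document}
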